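# Statistical information determines the learning curve of ultra-imbalanced classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A common view in imbalanced learning is that difficulty depends on the number of minority samples and not on the class ratio. We show that in the worst case this is true for some loss functions and false for others, and that statistical information tells them apart. For every proper convex loss we determine, up to universal constants, the worst-case AUC regret of empirical risk minimization in a well-specified model of dimension $d$, at every sample size above a constant multiple of $d$ minority samples and every minority prior $\pi$. The answer is an explicit expression in the $f$-function of the loss. To reach regret $\varepsilon$, cross entropy needs $\Theta(d\varepsilon^{-2}\log\frac1{\pi\varepsilon})$ minority samples, while alpha loss with $\alpha\in[1/2,1)$ needs $\Theta(d\varepsilon^{-2/\alpha})$ whatever the prior. Linear models already attain both bounds. We also characterize the proper convex margin losses whose cost does not depend on the imbalance, and show that logistic regression can almost completely reverse the correct ranking despite arbitrarily many minority samples.

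## 1 Introduction

### 1.1 Motivations and contributions

A fraud detection dataset may contain thousands of fraud cases that still make up a tiny share of the data. Classical theory suggests that the share is irrelevant. For a fixed design, the accuracy of logistic regression is governed by the number of minority samples [Wang, 2020], and practitioners size their studies by events per variable [Peduzzi et al., 1996].

Jin et al. [2024] argue that the loss function matters even when the minority is abundant. They study *ultra-imbalanced classification* (UIC), in which the minority prior $\pi$ tends to zero, and compare losses through the function $f^\pi$ that generates their statistical information. It decays like $\pi\log(1/\pi)$ for cross entropy and its variants, and like $\pi^\alpha$ for alpha loss. They read the slower decay as resistance to imbalance. Their analysis of the learned classifier concerns Gaussian mixtures with infinite data, and they leave open what $f^\pi$ says about it for general distributions.

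We give a distribution-free, finite-sample answer. For a proper convex margin loss, $n$ expected minority samples and a well-specified model of dimension $d$,

$$
(\text{worst-case AUC regret})^2\;\asymp\;\min\left\{1,\ \frac{f^\pi(0)-f^\pi(d/n)}{(f^\pi)''(1)}\right\}. \tag{1}
$$

The numerator is the reward that the loss pays for memorizing $d$ minority samples. The denominator is the reward it pays for learning a real difference between the classes. Our contributions are the following.

- We prove (1) with universal constants, as a case of a law for all proper convex losses, including class-weighted ones. For cross entropy and alpha loss the lower bound holds already for linear models.
- We show that no events-per-variable rule holds uniformly for cross entropy, focal loss, poly loss or vector scaling loss. In a correctly specified logistic model of fixed dimension, with any large number of minority samples, they can return AUC near $0$ when AUC near $1$ is attainable.
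- We prove that a proper convex margin loss learns uniformly in $\pi$ if and only if its statistical information decays at a power rate strictly between $0$ and $1$. Such a loss pays with a polynomially slower rate in $n$. Tuning $\alpha$ to the sample size removes this price.

### 1.2 Related literatures

**Infinite imbalance:** Owen [2007] found the limit of logistic regression as the majority sample grows. Glasserman and Li [2021] extended it to convex losses in the framework of Eguchi and Copas [2002], which we also use. These results fix the majority distribution before taking the limit. Our bounds are uniform over distributions and priors.

**Finite-sample guarantees:** Aghbalou et al. [2024] bound the balanced risk of reweighted procedures in terms of the minority sample size. Chardon et al. [2024] analyze logistic regression under regular designs. Closest to our cross entropy result, Chardon et al. [2026] show that the worst-case log-likelihood ratio of logistic regression on $N$ samples has order $d\log(N/d)$. A large likelihood ratio can come from fitting a few points, and does not by itself imply a poor ranking. Our linear construction forces this overfitting to corrupt the bulk of the data.

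**Surrogate losses:** The link between proper losses, statistical information [DeGroot, 1962] and $f$-divergences is developed by Reid and Williamson [2011]. Bounds on AUC regret through probability estimation appear in Clémençon et al. [2008], Kotłowski et al. [2011] and Agarwal [2014]. Our upper bound uses an exponential moment computation familiar from mixability [van Erven et al., 2012]. Our lower bound for general classes adapts the classical idea of defeating maximum likelihood with spikes; see Baraud et al. [2017].

## 2 Ultra-imbalance and the cost of learning

### 2.1 The finite-sample formulation

We observe $N$ independent copies of $(X,Y)$, where $Y=1$ is the minority label and $\pi=\Pr(Y=1)\le 1/2$. The laws of $X$ given $Y=1$ and $Y=0$ are $P$ and $Q$. Write

$$n=N\pi,\qquad m=N(1-\pi),\qquad u_0=\log(n/m),\qquad \sigma(u)=1/(1+e^{-u}).$$

The true log-odds $s^*$ is defined by $\Pr(Y=1\mid X=x)=\sigma(s^*(x))$ and is assumed finite. The AUC of a score $s$ is the probability that it ranks a draw from $P$ above an independent draw from $Q$, with ties counted as one half. It is maximized by $s^*$.

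A *task* consists of a distribution and a class $\mathcal S$ of scores that contains $s^*$ and has pseudo-dimension at most $d$. This means that the sets $\{(x,y):s(x)\ge y\}$ have VC dimension at most $d$. We assume the usual measurability of suprema. A task is *linear* if $\mathcal S$ consists of all affine functions on $\mathbb R^{d-1}$, so that the data follow a logistic model.

A *loss* is a pair of continuous functions of the score: $\ell_1$ decreases from $\infty$ to $0$, and $\ell_0$ increases from $0$ to $\infty$. The empirical risk is $\hat R(s)=\sum_i\ell_{Y_i}(s(X_i))$.

**Definition 1.** The regret of empirical risk minimization is

$$\mathrm{Reg}=\lim_{\tau\downarrow0}\ \sup\Big\{\mathrm{AUC}(s^*)-\mathrm{AUC}(s):\ s\in\mathcal S,\ \hat R(s)\le\inf_{\mathcal S}\hat R+\tau\Big\}.$$

We write $\mathcal E(d,n,\pi)$ for the supremum of $\mathbb E\,\mathrm{Reg}$ over all tasks, and $\mathcal E_{\rm lin}(d,n,\pi)$ for the supremum over linear tasks.

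All our lower bounds hold for every sufficiently accurate minimizer, so none relies on tie-breaking. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are universal.

### 2.2 A motivating case: reversal of the ranking

Call a loss *logistic-like* if, for some $a,\gamma>0$ and with constants depending on the loss,

$$\ell_1(s)=a\max(-s,0)+O(1),\qquad \ell_0(s)\asymp e^{\gamma s}\ \ (s\le0),\qquad \ell_0(s)\gtrsim 1+s\ \ (s\ge 0).$$

With the prediction $\hat y=\sigma(s)$, this covers cross entropy, focal loss, poly loss with parameter above $-1$, and vector scaling loss. These are the four losses for which Jin et al. find the decay rate $\pi\log(1/\pi)$.

**Theorem 2.** For every $\delta\in(0,1)$ there are $d=O(\log(2/\delta))$ and $n_0$ with the following property. For every logistic-like loss, every $n\ge n_0$ and all sufficiently large $N$, there is a linear task with $\pi=n/N$ such that:

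(i) $\mathrm{AUC}(s^*)\ge1-\delta$;

(ii) with probability at least $1-\delta$, the empirical risk attains its minimum and every minimizer has AUC at most $\delta$.

The model is correct, its dimension is fixed, and the number of events per variable is as large as we like. The cause of the failure is that fitting one isolated minority sample saves order $\log(1/\pi)$ in loss. A linear model can be forced to obtain this saving by misranking the other samples.

### 2.3 The learning curve of a loss function

**Definition 3.** A loss is *proper convex* if

$$\ell_1(s)=\int_s^\infty w(u)\,du,\qquad \ell_0(s)=\int_{-\infty}^s e^uw(u)\,du,$$

where $w>0$ is nonincreasing and $e^uw(u)$ is nondecreasing. It is a *margin loss* if in addition $\ell_0(s)=\ell_1(-s)$.

The population risk of such a loss is minimized by $s^*$. The two monotonicity conditions imply that $\log w$ is $1$-Lipschitz, which we use throughout. Cross entropy has $w=1-\sigma$.

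The smallest loss of a constant score on $a$ positives and $b$ negatives is

$$B(a,b)=\inf_s\{a\ell_1(s)+b\ell_0(s)\}=\int_{\mathbb R}\min(a,be^u)\,w(u)\,du, \tag{2}$$

attained at $s=\log(a/b)$. The statistical information of the loss is $\int f^\pi(dP/dQ)\,dQ$, where

$$f^\pi(t)=B(\pi,1-\pi)-B(\pi t,1-\pi).$$

Put $\kappa=w(u_0)$. Differentiating (2) twice gives

$$J(\pi):=(f^\pi)''(1)=\pi\kappa .$$

Thus $J(\pi)/2$ is the statistical information per unit of $\chi^2$-divergence when $P$ is close to $Q$. Finally, with $T=\log(m/d)$, define

$$\Gamma=\frac{B(d,m)+B(n,d)}{N\,J(\pi)},\qquad \Gamma_{\rm lin}=\frac{d\,\max_{-T\le v\le0}\,(v+T)\,w(v)}{N\,J(\pi)} .$$

**Theorem 4.** There is a universal $C_0$ such that, for every proper convex loss, $d\ge6$, $\pi\le1/2$ and $n\ge C_0d$:

(i) **General models:** $\ \mathcal E(d,n,\pi)^2\asymp\min\{1,\Gamma\}$.

(ii) **Linear models:** $\ \min\{1,\Gamma_{\rm lin}\}\lesssim\mathcal E_{\rm lin}(d,n,\pi)^2\lesssim\min\{1,\Gamma\}$.

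The constants do not depend on the loss, so the loss may be tuned to $d$, $n$ and $\pi$. For a margin loss, $B(n,d)=B(d,n)\le B(d,m)$. Since $B(d,m)=N[f^\pi(0)-f^\pi(d/n)]$, part (i) then gives (1).

The two bounds in (ii) match for the family of main interest. Alpha loss [Sypherd et al., 2022], with prediction $\hat y=\sigma(\alpha s)$, is the margin loss

$$\ell_1(s)=\frac{\alpha}{1-\alpha}\Big[(1+e^{-\alpha s})^{1/\alpha-1}-1\Big].$$

It is the exponential loss at $\alpha=1/2$ and cross entropy at $\alpha=1$, the latter as a limit. Giving the minority a class weight $\beta$ corresponds to the pair $\beta\ell_1(s+\log\beta)$, $\ell_0(s+\log\beta)$. In a linear model, rescaling and shifting the score in this way does not affect the learned ranking.

**Corollary 5.** Under the conditions of Theorem 4, alpha loss with $\alpha\in[1/2,1]$ and class weight $\beta\in[1,m/n]$ satisfies

$$\mathcal E^2\asymp\mathcal E_{\rm lin}^2\asymp\min\left\{1,\ \Big(\frac dn\Big)^{\alpha}\min\Big\{\log\frac{m}{\beta d},\ \frac1{1-\alpha}\Big\}\right\}.$$

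**Table 1.** Worst-case orders for small regret $\varepsilon$. Constants in the third row depend on $\alpha$.

| Loss function | Squared regret | Minority samples needed |
|---|---|---|
| Cross entropy | $\frac dn\log\frac n{\pi d}$ | $d\varepsilon^{-2}\log\frac1{\pi\varepsilon}$ |
| Exponential loss | $(d/n)^{1/2}$ | $d\varepsilon^{-4}$ |
| Alpha loss, fixed $\alpha\in[1/2,1)$ | $(d/n)^\alpha$ | $d\varepsilon^{-2/\alpha}$ |
| Alpha loss, $\alpha=1-1/\log(n/d)$ | $\frac dn\log\frac nd$ | $d\varepsilon^{-2}\log\frac1\varepsilon$ |
| Cross entropy, $\beta=m/n$ | $\frac dn\log\frac nd$ | $d\varepsilon^{-2}\log\frac1\varepsilon$ |

Formula (1) also explains the leading term $\pi\log(1/\pi)(1-t)$ of the $f$-function of cross entropy. This term is affine, so it contributes nothing to the statistical information. It enters only the numerator of (1), as a reward for memorization.

### 2.4 A characterization of resistance

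**Definition 6.** A proper convex margin loss is *resistant* if there are $A\ge1$ and $\gamma\in(0,1/2]$ such that

$$A^{-1}t^{1-\gamma}\le\frac{J(t\pi)}{J(\pi)}\le At^{\gamma}\qquad\text{for all }t\in(0,1],\ \pi\in(0,1/2].$$

Alpha loss with $\alpha\in[1/2,1)$ has $J(\pi)\asymp\pi^\alpha$ and is resistant. Cross entropy has $J(\pi)\asymp\pi$ and is not.

**Theorem 7.** For a proper convex margin loss, the following are equivalent.

(a) For every $d$, $\sup_{\pi}\mathcal E(d,n,\pi)\to0$ as $n\to\infty$.

(b) $\sup_\pi\mathcal E_{\rm lin}(6,n,\pi)\to0$ as $n\to\infty$.

(c) The loss is resistant.

In that case, under the conditions of Theorem 4 and with constants depending on the loss,

$$(d/n)^{1-\gamma}\lesssim\mathcal E_{\rm lin}^2\le\mathcal E^2\lesssim(d/n)^{\gamma}.$$

This confirms the criterion of Jin et al. in a precise form. It also shows that no fixed proper convex margin loss is both insensitive to imbalance and close to the parametric rate.

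### 2.5 Tuning the alpha loss

Taking $v=u_0$ in the definition of $\Gamma_{\rm lin}$, and using $B(d,m)\ge d\int_{-T}^vw\ge d(v+T)w(v)$, we obtain

$$\Gamma\ \ge\ \Gamma_{\rm lin}\ \ge\ \frac dn\log\frac nd . \tag{3}$$

Together with Corollary 5 this gives the following.

**Corollary 8.** Under the conditions of Theorem 4, every proper convex loss has $\mathcal E_{\rm lin}^2\gtrsim\frac dn\log\frac nd$. Unweighted alpha loss with $\alpha=1-1/\log(n/d)$ attains this order at every prior. So does cross entropy with the balancing weight $\beta=m/n$.

Hence an order-optimal $\alpha$ can be chosen from the number of minority samples per parameter alone. Also, class weighting improves the worst case of a correctly specified logistic regression by an unbounded factor, although it cannot improve its asymptotic efficiency.

## 3 Conclusions and future works

The $f$-function of a proper convex loss determines its worst-case learning curve. It identifies which losses are resistant to imbalance, what that resistance costs, and how to tune the loss optimally.

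These are worst-case results for well-specified models. The hard linear tasks contain majority points of very high leverage, and they do not contradict the better behavior known for regular designs. Theorem 4 does not cover nonconvex or improper objectives, such as the tunable boosting loss of Jin et al. It also remains to determine $\mathcal E_{\rm lin}$ for losses whose $\Gamma_{\rm lin}$ and $\Gamma$ have different orders.

## References

- S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 2014.
- A. Aghbalou, A. Sabourin and F. Portier. Sharp error bounds for imbalanced classification: how many examples in the minority class? *AISTATS*, 2024.
- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. Preprint, 2024.
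- H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. Preprint, 2026.
- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.
- M. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.*, 1962.
- S. Eguchi and J. Copas. A class of logistic-type discriminant functions. *Biometrika*, 2002.
- P. Glasserman and M. Li. Linear classifiers under infinite imbalance. arXiv:2106.05797, 2021.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- Y. Jin, N. Wang, R. Wu, P. Shi, X. Fu and W. Wang. Ultra-imbalanced classification guided by statistical information. arXiv:2409.04101, 2024.
- W. Kotłowski, K. Dembczyński and E. Hüllermeier. Bipartite ranking through minimization of univariate loss. *ICML*, 2011.
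- A. Owen. Infinitely imbalanced logistic regression. *JMLR*, 2007.
- P. Peduzzi, J. Concato, E. Kemper, T. Holford and A. Feinstein. A simulation study of the number of events per variable in logistic regression analysis. *J. Clin. Epidemiol.*, 1996.
- M. Reid and R. Williamson. Information, divergence and risk for binary experiments. *JMLR*, 2011.
- T. Sypherd, M. Diaz, J. Cava, G. Dasarathy, P. Kairouz and L. Sankar. A tunable loss function for robust classification: calibration, landscape, and generalization. *IEEE Trans. Inf. Theory*, 2022.
- T. van Erven, M. Reid and R. Williamson. Mixability is Bayes risk curvature relative to log loss. *JMLR*, 2012.
- H. Wang. Logistic regression for massive data with rare events. *ICML*, 2020.

## Appendix A: Proof of Theorem 2

### A.1 A family of linear tasks

We use this construction again in Appendix B.3. Fix integers $r,M\ge1$ and a large $K$. The feature space is $\mathbb R^2\times(\mathbb R^3)^r$, and we call the $r$ copies of $\mathbb R^3$ *blocks*. For $b\le r$ and $j\le M$, let $\phi_{b,j}$ equal $(1,j,j^2)$ in block $b$ and zero elsewhere. There are three kinds of points.

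- The *anchors* $x_1,x_2,x_3$ are affinely independent points of the factor $\mathbb R^2$.
- The *sites* are the points $\bar x+\phi_{b,j}$, where $\bar x$ is an affine combination of the anchors, chosen later.
- The *guards* are the points $x_1+K\phi_{b,j}$.

An affine score is specified by three arbitrary anchor values $s_i=s(x_i)$ and $r$ arbitrary polynomials $p_b$ of degree at most two. Write $H(s)=s(\bar x)$, which is an affine combination of $s_1,s_2,s_3$. Site $(b,j)$ has score $H(s)+p_b(j)$, and guard $(b,j)$ has score $s_1+Kp_b(j)$.

We specify a task by the expected numbers of positives and negatives at each point, whose ratio must be $e^{s^*}$. Each site has one negative and $1/M$ positives in expectation. Each guard has one negative in expectation. The anchor counts, chosen later, determine $s_1^*,s_2^*,s_3^*$. The true polynomials are then the constants $p_b^*=-\log M-H(s^*)$. We will always ensure that

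$$H(s^*)>-\log M. \tag{4}$$

Then $p_b^*<0$, so the expected number of positives at guards tends to zero as $K\to\infty$.

The prescribed negatives will sum to $m$, and the limiting positives to $n$. For finite $K$ we shift $s^*$ by the $o(1)$ constant that makes the positives sum to exactly $n$. This gives a linear task with prior $\pi$.

For fixed $N$ there are finitely many possible tables of sample counts, and their law converges as $K\to\infty$. We may therefore compute probabilities under the limiting law, in which guards carry no positives, and then take one $K$ large enough for all tables.

Fix such a table. Let $N_i^+$ and $N_i^-$ be the counts at $x_i$, and put $F_i(t)=N_i^+\ell_1(t)+N_i^-\ell_0(t)$. Let $\Psi_b(H)$ be the infimum of the total loss at the sites of block $b$, over polynomial site scores $z(j)$ of degree at most two such that $z(j)\le H$ whenever guard $(b,j)$ appears in the sample. The function $\Psi_b$ is finite, nonnegative and nonincreasing. It is convex if the loss is convex. Define

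$$\Phi_\tau(s_1,s_2,s_3)=\sum_{i=1}^3F_i(s_i)+\sum_{b=1}^r\Psi_b(H(s)+\tau).$$

**Lemma 9.** Suppose $N_1^+\ge1$.

(i) For any anchor values and any $\xi>0$, some affine score with these anchor values, not depending on $K$, has $\hat R\le\Phi_0+\xi$ for all large $K$.

(ii) For every $\tau>0$ and all large $K$, $\ \inf_{s_1\le s_2}\hat R\ge\inf_{s_1\le s_2}\Phi_\tau$.

*Proof.* For (i), take nearly optimal site scores in each block and lower them by a small constant. Then $p_b(j)<0$ at every guard in the sample, so the guard losses tend to zero.

For (ii), consider a score whose risk is at most the right-hand side. The positive at $x_1$ forces $s_1\ge-A$, and each guard in the sample forces $s_1+Kp_b(j)\le A$, with $A$ independent of $K$. Thus $p_b(j)\le2A/K\le\tau$ at these guards, and $\hat R\ge\Phi_\tau$. ∎

Call a block *good* if its sites contain exactly one positive, that site contains no negative, and the guard of that site appears in the sample. For a good block,

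$$\Psi_b(H)=\ell_1(H). \tag{5}$$

Indeed, the positive, say at $j_0$, has score at most $H$. The scores $H-A(j-j_0)^2$ approach this bound on the loss as $A\to\infty$.

A direct multinomial computation shows that each block is good with probability

$$(1-2/N)^{N-1}-(1-3/N)^{N-1}\ \longrightarrow\ e^{-2}-e^{-3}>1/20. \tag{6}$$

### A.2 The reversal

We may assume $\delta<1/100$ and prove the AUC bounds with $6\delta$ in place of $\delta$. Choose $r=O(\log(1/\delta))$ with $(19/20)^r<\delta/4$. Put $M=\lfloor\delta N/r\rfloor$ and $\Lambda=\log N$. In this subsection $n$, $\delta$ and the loss are fixed, $N\to\infty$, and constants may depend on the fixed quantities.

**The task:** Add the $3r$ auxiliary points $x_3+e/K$, where $e$ runs over the basis vectors of the blocks. Choose the expected counts as follows.

- The point $x_3$ and each auxiliary point have $A$ negatives and, as $K\to\infty$, $A$ positives. Here $A$ is a large constant depending on $\delta$.
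- The point $x_1$ has $\delta n$ positives and all the remaining negatives.
- The point $x_2$ has $\delta m$ negatives and all the remaining positives.

For $n\ge n_0(\delta)$ and large $N$ and $K$, we have $P(x_2)Q(x_1)\ge1-6\delta$. The gap $\zeta=s_2^*-s_1^*$ tends to a positive constant. Hence $\mathrm{AUC}(s^*)\ge1-6\delta$, and every score with $s_1>s_2$ has AUC at most $6\delta$.

Choose $\bar x$ so that

$$H(s)=\frac{s_2+s_3}{2}+\frac{\Lambda}{4\zeta}(s_1-s_2).$$

Since $s_2^*=-\Lambda+O(1)$ and $s_3^*=0$, we get $H(s^*)=-3\Lambda/4+O(1)$. So (4) holds.

**The sample:** The positive counts of the blocks converge to independent Poisson variables. Given the positives, so do the negative counts at the corresponding sites and guards. The blocks are therefore good independently in the limit. For large $A$, $n_0$ and $N$, the following all hold with probability at least $1-\delta/2$.

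- Some block is good, and there are at most $2n$ positives in total.
- Every anchor and auxiliary point carries both labels.
- The point $x_3$ and the auxiliary points carry at most $n$ samples in total.
- Each of $x_1$ and $x_2$ carries at least $\delta N/2$ negatives.

The anchors and auxiliary points affinely span the feature space. On this event $\hat R$ is therefore coercive and attains its minimum.

Put $t_0=-\Lambda/\gamma$. For $i=1,2$ and $t\in[t_0,0]$,

$$F_i(t)\ge aN_i^+\big(\Lambda/\gamma-(t-t_0)\big)+ce^{\gamma(t-t_0)}-O(1).$$

Using monotonicity of $\ell_1$ and $\ell_0$ outside this interval, we obtain

$$F_i(t)\ge aN_i^+\Lambda/\gamma-O(1)\ \text{ for all }t,\qquad F_i(t)\ge c\sqrt N\ \text{ for }t\ge t_0/2. \tag{7}$$

**A reversed score:** Take the anchor values $s'=(t_0+\log\log\Lambda,\ t_0,\ 0)$, for which $H(s')/\Lambda\to\infty$. Put

$$V=a(N_1^++N_2^+)\Lambda/\gamma+\sum_b\Psi_b(H(s')).$$

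The constant site score $t_0$ shows that $V=O(\Lambda)$. The negatives at the anchors cost $O((\log\Lambda)^\gamma)$, so $\Phi_0(s')\le V+o(\Lambda)$. For large $K$, the auxiliary points add $O(1)$ to the risk of the score in Lemma 9(i). Hence $\min\hat R\le V+o(\Lambda)$.

**Scores that are not reversed:** Suppose $s_1\le s_2$ and $\Phi_1(s)\le V+\Lambda$. Then $s_2\le t_0/2$ by (7). Also $s_3\le C\Lambda$, because $F_3(s_3)\ge c\max(s_3,0)$. Consequently

$$H(s)+1\le t_0/4+s_3/2+1\le H(s').$$

Apply (5) to one good block, monotonicity to the other blocks, and (7) to $x_1$ and $x_2$. This gives

$$\Phi_1(s)\ge V-O(1)+c\max(s_3,0)+a\max\Big(\frac{\Lambda}{4\gamma}-\frac{s_3}2,\,0\Big)\ge V+c'\Lambda .$$

The auxiliary losses are nonnegative, so Lemma 9(ii) yields $\inf_{s_1\le s_2}\hat R\ge V+\min(c',1)\Lambda$. For large $N$, and then large $K$, every minimizer has $s_1>s_2$. ∎

## Appendix B: Proof of Theorem 4

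Recall that $NJ(\pi)=n\kappa$. Let $\mu=(P+Q)/2$, $q_s=\sigma(s-u_0)$ and $q_*=q_{s^*}$. Then $dP=2q_*\,d\mu$ and $dQ=2(1-q_*)\,d\mu$, so

$$\mathrm{AUC}(s^*)-\mathrm{AUC}(s)=2\iint|q_*(x)-q_*(x')|\,e_s(x,x')\,d\mu(x)\,d\mu(x'). \tag{8}$$

Here $e_s$ is $1$ on pairs that $s$ misorders, $1/2$ on pairs that it ties, and $0$ otherwise. When $e_s>0$, the difference $|q_*(x)-q_*(x')|$ is at most $|q_s-q_*|(x)+|q_s-q_*|(x')$. Therefore

$$\mathrm{AUC}(s^*)-\mathrm{AUC}(s)\le4\sqrt{D(s)},\qquad D(s):=\int(q_s-q_*)^2\,d\mu. \tag{9}$$

### B.1 The upper bound

For a weight $g\ge0$ define

$$G_g(s)=\sum_{i=1}^N\int_{s^*(X_i)}^{s(X_i)}\big(Y_i-(1-Y_i)e^u\big)\,g(u)\,du .$$

This is linear in $g$, and $G_w(s)=\hat R(s^*)-\hat R(s)$. The first lemma shows that a weight supported at low log-odds sees only a small effective sample.

**Lemma 10.** Let $0\le g\le1$ be supported on $[-T,v]$, where $v=-T+\Delta\le0$. Then $\mathbb E\sup_{s}G_g(s)\le Cd(1+\Delta)$.

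*Proof.* Put $s^\circ=\min(s^*,v)$. In $G_g$ we may replace $s^*$ by $s^\circ$, and $s$ by its clipping to $[-T,v]$.

Thin the sample independently. Keep each negative with probability $e^v$, and each positive with probability $e^{s^\circ(X_i)-s^*(X_i)}$. Let

$$G'(s)=\sum_{i\text{ kept}}\int_{s^\circ(X_i)}^{s(X_i)}\big(Y_i-(1-Y_i)e^{u-v}\big)\,g(u)\,du .$$

A positive can be discarded only if $s^\circ(X_i)=v$, and then its term is nonpositive. Thus $G_g(s)\le\mathbb E[G'(s)\mid\text{data}]$, and $\mathbb E\sup G_g\le\mathbb E\sup G'$. The number $k$ of kept samples satisfies

$$\mathbb Ek=N\,\mathbb E\big[(1-\sigma(s^*))(e^{s^\circ}+e^v)\big]\le2me^v=2de^\Delta.$$

Condition on the $X_i$ and on the kept set. The kept labels are independent, with odds $e^{s^\circ(X_i)-v}$. Consider one kept point, with positive probability $p$, and give it a fixed score $y$. Write $I_1=\int_{s^\circ}^yg$ and $I_0=\int_{s^\circ}^ye^{u-v}g$. The exponential moment of half its term is

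$$\psi(y)=pe^{I_1/2}+(1-p)e^{-I_0/2}.$$

We have $\psi(s^\circ)=1$ and, almost everywhere,

$$\psi'(y)=\tfrac12\,g(y)(1-p)\,e^{s^\circ-v-I_0/2}\Big[e^{(I_1+I_0)/2}-e^{y-s^\circ}\Big].$$

The number $(I_1+I_0)/2$ lies between $0$ and $y-s^\circ$. So $\psi'\le0$ to the right of $s^\circ$ and $\psi'\ge0$ to its left, and hence $\psi\le1$. It follows that $e^{G'/2}$ has conditional mean at most one for every fixed vector of scores.

Divide $[-T,v]$ into at most $e^{2\Delta}$ intervals of length at most $e^{-\Delta}$, and round the clipped scores down to their endpoints. Each term is $1$-Lipschitz in the score, so $G'$ changes by at most $ke^{-\Delta}$. Sauer's lemma, applied to at most $ke^{2\Delta}$ pairs of a point and a threshold, bounds the number of rounded vectors by $(e(1+ke^{2\Delta}/d))^d$. The conditional mean of $\sup G'$ is therefore at most

$$ke^{-\Delta}+2d\log\big(e(1+ke^{2\Delta}/d)\big).$$

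Jensen's inequality and $\mathbb Ek\le2de^\Delta$ finish the proof. ∎

**Lemma 11.** If $0\le g\le w$, then $\mathbb E\sup_sG_g(s)\le C\,[B(d,m)+B(n,d)]$.

*Proof.* We split $g$ into its restrictions to three ranges.

*The range $u<-T$.* The negatives contribute at most $m\int_{-\infty}^{-T}e^uw$ in expectation. The positives contribute at most

$$N\int_{-\infty}^{-T}w(u)\Pr(Y=1,\ s^*(X)\le u)\,du\le m\int_{-\infty}^{-T}e^uw(u)\,du.$$

By (2), the sum is at most $2B(d,m)$.

*The range $-T\le u\le0$.* Write

$$g(u)=\int_0^{w(-T)}\frac{g(u)}{w(u)}\,\mathbf 1\{w(u)>y\}\,dy .$$

Since $w$ is nonincreasing, the layer at height $y$ takes values in $[0,1]$ and is supported on $[-T,-T+\Delta_y]$, where $\Delta_y$ is the length of $\{u\in[-T,0]:w(u)>y\}$. Lemma 10 bounds the contribution by

$$Cd\int_0^{w(-T)}(1+\Delta_y)\,dy=Cd\Big[w(-T)+\int_{-T}^0w\Big]\le C'B(d,m).$$

The last step uses $w(-T)\le e\int_{-T}^{-T+1}w$ and (2).

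*The range $u>0$.* Neither Lemma 10 nor the two cases above used $n\le m$. Exchange the labels, and replace $s$ by $-s$ and $w(u)$ by $e^{-u}w(-u)$. This preserves the hypotheses and exchanges $n$ and $m$. The first two cases then bound this range by $CB(n,d)$. ∎

Next we extract a balanced square loss from $w$. With $q=\sigma(u-u_0)$, put $g_0(u)=2q(1-q)^2$. The monotonicity conditions give

$$w(u)\ge\kappa\min(1,e^{u_0-u})\ge\kappa(1-q)\ge\kappa g_0(u).$$

Integration shows that $-G_{g_0}(s)=\sum_i\rho_iL_i(s)$, where

$$L_i(s)=(q_s(X_i)-Y_i)^2-(q_*(X_i)-Y_i)^2,$$

and $\rho_i$ equals $1$ for positives and $n/m$ for negatives.

We use a standard bound for bounded regression [Györfi et al., 2002, Theorems 9.4 and 11.4]. Consider $k$ independent samples with $X\sim\mu$ and $\mathbb E[Y\mid X]=q_*(X)$, and a $[0,1]$-valued class $\{q_s\}$ of pseudo-dimension at most $d$. For $0<t\le1$,

$$\Pr\Big(\sup_s\Big[\tfrac12D(s)-\tfrac1k\sum_iL_i(s)\Big]>t\Big)\le(C/t)^{Cd}e^{-ckt}.$$

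The supremum is bounded by $3/2$, so integration gives

$$\mathbb E\sup_s\sum_{i\le k}\big[D(s)/2-L_i(s)\big]\le Cd\log(2+k/d).$$

Now keep sample $i$ with probability $\rho_i$. Given their number, the kept samples are independent with exactly this balanced law, and their expected number is $2n$. Also $\sum_i\rho_i\ge Nn/m\ge n$. Jensen's inequality, applied to the thinning and then to $k$, gives

$$\mathbb EZ\le Cd\log(n/d),\qquad Z:=\sup_s\big[nD(s)/2+G_{g_0}(s)\big].$$

Suppose $\hat R(s)\le\hat R(s^*)+\tau$. Then $-\tau\le G_w(s)=\kappa G_{g_0}(s)+G_{w-\kappa g_0}(s)$, so

$$\tfrac12n\kappa D(s)\le\kappa Z+\sup_{s'}G_{w-\kappa g_0}(s')+\tau .$$

Let $\tau\downarrow0$ and take expectations. By (9), Lemma 11 and (3), we get $\mathbb E\,\mathrm{Reg}^2\le C\Gamma$. Since $\mathrm{Reg}\le1$, this proves the upper bounds in (i) and (ii). ∎

### B.2 The lower bound for general models

**The two main points:** Both lower bounds use two points $x_1,x_2$ with the following expected counts. Each has $m'/2$ negatives, and they have $n'(1-\varepsilon)/2$ and $n'(1+\varepsilon)/2$ positives respectively. Here $\varepsilon\le1/4$, and $n'\in[n/2,n]$ and $m'\in[m/2,m]$ are whatever the rest of the construction leaves over. Both log-odds are within $1$ of $u_0$, and

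$$0<\zeta:=s_2^*-s_1^*\le3\varepsilon.$$

By (8), any score with $s_1>s_2$ has regret at least

$$P(x_2)Q(x_1)-P(x_1)Q(x_2)\ge\varepsilon/8. \tag{10}$$

**The task:** Let $\varepsilon^2=c_1\min(1,\Gamma)$, with $c_1$ a small universal constant. By (3), choosing $C_0$ after $c_1$ makes $n\varepsilon^2$ as large as we wish.

Add an interval on which both classes are uniform. Its expected positive and negative counts $(a,b)$ are $(d/2,m/2)$ or $(n/2,d/2)$, whichever gives the larger $B(a,b)$. Then $B(a,b)\ge n\kappa\Gamma/4$. Call the label with expected count $d/2$ *rare*.

For each subset $U$ of the interval with $|U|\le d-1$, define a score $s_U$ as follows. It exchanges the values of $s^*$ at $x_1$ and $x_2$. On the interval it takes the values $\pm K$, favoring the rare label exactly on $U$. These scores form a class of pseudo-dimension $d-1$. Adding $s^*$ gives a class $\mathcal S$ of pseudo-dimension at most $d$.

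**The gain on the interval:** With probability at least a universal $p_0>0$, the rare count lies in $[d/4,d-1]$ and the other count is at least half its mean. For large $d$ this follows from Chebyshev's inequality. For bounded $d$, the rare count equals $\lceil d/4\rceil$ with probability bounded below, and Chebyshev's inequality handles the other count when $C_0$ is large.

On this event, $s^*$ has loss at least $B(a,b)/2\ge n\kappa\Gamma/8$ on the interval. Take $U$ to be the set of rare samples. For large $K$, the score $s_U$ has loss at most $n\kappa\Gamma/16$ there.

**The cost of the exchange:** At $x_1$, the expected increase in loss is

$$\frac{n'(1-\varepsilon)}2\int_{s_1^*}^{s_2^*}(e^{u-s_1^*}-1)\,w(u)\,du\le Cn\kappa\varepsilon^2,$$

and the same bound holds at $x_2$. The variance of the total increase is at most $C\kappa^2\varepsilon^2(n+me^{2u_0})\le C'n\kappa^2\varepsilon^2$. Since $n\varepsilon^2\ge1$, the increase is at most $C''n\kappa\varepsilon^2$ with probability at least $1-p_0/2$.

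For small $c_1$ this is less than $n\kappa\Gamma/16$. Hence $\hat R(s_U)<\hat R(s^*)$ with probability at least $p_0/2$. Every member of $\mathcal S$ other than $s^*$ has $s_1>s_2$, so (10) completes the proof of (i). ∎

### B.3 The lower bound for linear models

Let $C_1$ be a large universal constant with $\Delta_0:=\log(4C_1)\ge4$. Choose $v=-T+\Delta$ to maximize $\Delta w(v)$ over $\Delta\in[\Delta_0,T]$. Since $\log w$ is $1$-Lipschitz, excluding $\Delta<\Delta_0$ loses only a constant factor. Set

$$\varepsilon^2=c_1\min\Big\{1,\frac{d\Delta w(v)}{n\kappa}\Big\}\ \gtrsim\ c_1\min\{1,\Gamma_{\rm lin}\}.$$

As before, $c_1$ is small and $C_0$ is chosen last, so that $n\varepsilon^2$ is large.

**The task:** Use the construction of A.1 with $r=\lfloor d/3\rfloor-1\ge d/8$ and $M=\lfloor m/(8r)\rfloor$, padding with zero features if necessary. Give $x_3$ an expected $C_1d$ positives and $C_1de^{-v}\le m/4$ negatives, so that $s_3^*=v$. Give $x_1$ and $x_2$ the remaining counts as in B.2. Choose

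$$H(s)=s_3+h(s_1-s_2),\qquad h=\frac{\Delta}{2\zeta}\ge\frac\Delta{6\varepsilon}.$$

Then $H(s^*)=-T+\Delta/2\ge-T+2$. Since $M\ge3m/(16d)>e^{T-2}$, condition (4) holds.

**The sample:** By (6), the number $r_0\le r$ of good blocks has mean at least $r/20$. So $r_0\ge r/40$ with probability at least $1/40$. By Chebyshev's inequality, the following hold with probability at least $1-1/80$.

- The two counts at $x_3$ are within a factor $1\pm\frac12$ of their means.
- The four counts at $x_1$ and $x_2$ are within a factor $1\pm\varepsilon$ of their means.

We work on the intersection of these events, which has probability at least $1/80$.

**The minimizer:** The function $\Phi_0$ is convex and coercive. At a minimizer, $\sum_b\Psi_b$ has a subgradient $-\lambda$ at $H(s)$ such that

$$F_1'(s_1)=\lambda h,\qquad F_2'(s_2)=-\lambda h,\qquad F_3'(s_3)=\lambda .$$

Here $F_i'(t)=w(t)(N_i^-e^t-N_i^+)$. By (5) and the monotonicity of every $\Psi_b$, we have $\lambda\ge r_0w(H(s))>0$.

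Suppose that $s_1\le s_2$, so that $H(s)\le s_3$. If $s_3\le v+2$, then $\lambda\ge r_0w(v+2)$. If $s_3>v+2$, then

$$\lambda\ge F_3'(v+2)\ge w(v+2)\,C_1d\,\frac{e^2-3}{2}.$$

In both cases $\lambda\ge c\,d\,w(v)$.

For the opposite bound, let $t_i=\log(N_i^+/N_i^-)$. On our event, $|t_2-t_1|\le C\varepsilon$ and $|t_2-u_0|\le C$. Since $F_2'(s_2)<0$, we have $s_1\le s_2<t_2$. Hence

$$\lambda h=F_1'(s_1)\le F_1'(t_2)=w(t_2)N_1^+(e^{t_2-t_1}-1)\le Cn\kappa\varepsilon .$$

Combining the two bounds gives $d\Delta w(v)\le Cn\kappa\varepsilon^2\le Cc_1\,d\Delta w(v)$. This is false for small $c_1$.

Thus no minimizer has $s_1\le s_2$, and $\inf_{s_1\le s_2}\Phi_0>\inf\Phi_0$. The functions $\Phi_\tau$ dominate the coercive function $\sum_iF_i$, and they converge to $\Phi_0$ locally uniformly as $\tau\downarrow0$. So $\inf_{s_1\le s_2}\Phi_\tau>\inf\Phi_0$ for some $\tau>0$. Lemma 9 now gives $\inf_{s_1\le s_2}\hat R>\inf\hat R$ for large $K$. By (10), $\mathbb E\,\mathrm{Reg}\ge c\varepsilon$, which proves (ii). ∎

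## Appendix C: Proofs of Corollary 5 and Theorem 7

**Corollary 5:** Differentiating the alpha loss gives

$$w(u)=\alpha e^{-(1-\alpha)u}(1+e^{\alpha u})^{1/\alpha-2}.$$

We have $w(-u)=e^uw(u)$, and $(\log w)'$ lies between $-\alpha$ and $-(1-\alpha)$. So this is a proper convex margin loss. Uniformly in $\alpha\in[1/2,1]$, we have $w(u)\asymp e^{-(1-\alpha)u}$ for $u\le0$, and $\int_0^\infty w\le2$.

First let $\beta=1$, and put $\Delta=\min\{T,1/(1-\alpha)\}\ge1$. By (2),

$$B(d,m)=m\int_{-\infty}^{-T}e^uw+d\int_{-T}^\infty w\ \asymp\ d\,e^{(1-\alpha)T}\Delta\ \asymp\ d\,\Delta\,w(-T+\Delta).$$

Also $n\kappa\asymp n(m/n)^{1-\alpha}$. Hence $\Gamma\asymp\Gamma_{\rm lin}\asymp(d/n)^\alpha\Delta$.

With class weight $\beta$, the weight function becomes $\beta w(u+\log\beta)$, and $B(a,b)$ becomes $B(\beta a,b)$. The second term of $\Gamma$ is still dominated by the first, since

$$B(\beta n,d)\le B(m,d)=B(d,m)\le B(\beta d,m).$$

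Because $B(\beta d,m)=\beta B(d,m/\beta)$, the preceding computation applies with $m/\beta$ in place of $m$. Theorem 4 gives the result. ∎

**Theorem 7:** Since $\log w$ is $1$-Lipschitz, $J(\pi)\asymp\pi w(\log\pi)$. After a change of $A$, resistance is therefore equivalent to

$$A^{-1}e^{\gamma x}\le\frac{w(u-x)}{w(u)}\le Ae^{(1-\gamma)x}\qquad(u\le0,\ x\ge0). \tag{11}$$

*(c) implies (a) and the stated rates.* We may take $d\ge6$. By (11), each of the three terms

$$m\int_{-\infty}^{-T}e^uw,\qquad d\int_{-T}^0w,\qquad d\int_0^\infty w=d\int_{-\infty}^0e^uw$$

is at most $(A/\gamma)\,d\,w(-T)$. Hence $\Gamma\lesssim d\,w(-T)/(n\kappa)$. Taking $v=-T+1$ gives $\Gamma_{\rm lin}\gtrsim d\,w(-T)/(n\kappa)$. Now apply (11) with $u=u_0$ and $x=\log(n/d)$, and then Theorem 4.

*(a) implies (b).* This is immediate.

*(b) implies (c).* Take $d=6$. By Theorem 4(ii), there is an integer $n\ge C_0d$ such that $\Gamma_{\rm lin}\le e^{-4}$ for every integer $m\ge n$. With $x_0=\log(n/d)$, this reads

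$$(v-u_0+x_0)\,w(v)\le e^{x_0-4}\,w(u_0)\qquad(u_0-x_0\le v\le0). \tag{12}$$

Every closed unit interval in $(-\infty,0]$ contains a value $u_0=\log(n/m)$. Fix $u\le0$.

Choosing $u_0\in[u-1,u]$ and $v=u_0-x_0+1$ in (12) gives

$$w(u-x_0)\le e^{x_0-2}w(u).$$

With $x_1=e^{x_0}$, choosing $u_0\in[u-x_1-1,u-x_1]$ and $v=u$ gives

$$w(u-x_1)\ge e^3w(u).$$

Iterating these two inequalities yields (11) with $\gamma=\min\{1/2,\,2/x_0,\,3/x_1\}$. ∎
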